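# Finitely Branching Nominal Narrowing Modulo C and AC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrowing solves equations by exploring a tree of symbolic rewriting steps. In nominal languages with freshness constraints, this tree is already infinitely branching modulo commutativity. We prove a finitely branching lifting theorem for every theory E that declares function symbols commutative or associative-commutative. The narrowing tree is computable and uses permutation fixed-point constraints. It lifts every R/E-derivation from a normalised instance step by step, up to a renaming of new atoms. The finite rewrite system R need not be terminating, confluent, coherent or closed. Neither the fixed-point constraints nor the renaming can be dropped, and the theorem fails for associativity alone. As an application, we consider first-order systems that are convergent modulo such an E and have the finite variant property. Nominal unification modulo each of them is decidable, and finite complete sets of constrained solutions are computable.

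## 1 Introduction

Nominal syntax [16] describes languages with binders, such as the λ-calculus or predicate logic, while retaining first-order substitution. Bound names are atoms, equality includes α-equivalence, and the side condition "$a$ is not free in $X$" becomes a freshness constraint $a\#X$. Nominal unification is decidable, and every solvable problem has a most general solution made of a freshness context and a substitution [22].

Equational axioms change this picture. In the presence of a commutative (C) symbol, the equation $(a\ b)\cdot X\approx X$ has no finite complete set of such solutions [2]. Finiteness is recovered if solutions may contain *fixed-point constraints* $\pi\curlywedge X$, stating that the permutation $\pi$ leaves $X$ unchanged [4, 8]. A proof system for these constraints modulo arbitrary theories is given in [9]. For associative-commutative (AC) symbols, [5] gives a nominal matching algorithm and shows that a direct adaptation of first-order unification can loop. In the neighbouring setting of higher-order patterns, Boudet and Contejean compute finite sets of constrained AC-unifiers [6] and treat several further theories, including Abelian groups [7].

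Narrowing is the general method for unification modulo a theory presented by rules R and axioms E [17, 18]. It rests on a *lifting theorem*, which relates rewriting from instances of a term to narrowing from the term itself. Nominal narrowing was introduced in [3]. Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida [1] proved a nominal E-Lifting Theorem, assuming termination, confluence, coherence and a complete E-unification algorithm. Their one instance is E = C. Their narrowing steps range over all unifiers, and the proof builds the unifier from the very instance to be lifted. They observe that the tree is infinitely branching and suggest fixed-point constraints as future work. The extended version [15] derives a complete unification procedure for closed rules. It postpones terminating refinements modulo axioms, for lack of finitary unification algorithms.

This paper proves a lifting theorem with finite branching, for any mixture of free, C and AC symbols. Three sources of infinity must be controlled: the unifiers, the permutation with which a rule is applied, and the names of the binders above the redex. For the first, we count the summands of a solution according to their symmetry groups, and extract a more general solution of bounded size. For the other two, we work up to a renaming of the atoms that do not occur in the goal or the rules.

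The contributions are the following.

1. For these theories and any finite R, a computable, finitely branching tree lifts all R/E-derivations from normalised instances (Theorem 4.6). The termination, confluence and coherence hypotheses of [1] are removed, and the required unification algorithm is supplied (Theorem 3.2).
2. Finite branching is lost without fixed-point constraints, without the renaming, or with a symbol that is only associative (Proposition 4.8).
3. For convergent systems that create no free atoms, we obtain a complete unification procedure and a nominal version of the characterisation of the finite variant property in [12] (Theorems 5.1 and 5.3).
4. Every first-order system that is convergent modulo C and AC axioms and has the finite variant property yields decidable nominal unification, with finite complete sets of constrained solutions (Theorem 5.4).

**Organisation.** §2 fixes notation. §3 constructs finite complete sets of unifiers and defines narrowing. §4 proves the lifting theorem and examines its limits. §5 applies it to unification, and §6 concludes.

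## 2 Preliminaries

**Syntax.** We follow [1, 14]. Terms over a finite signature $\Sigma$ are given by
$$t ::= a\mid \pi\cdot X\mid [a]t\mid f(t_1,\dots,t_k),$$
where $a$ is an atom, $X$ a variable and $\pi$ a finite permutation of atoms. A term $\pi\cdot X$ is a *suspension*, and $\equiv$ is syntactic identity. The *head* of a term records which of the four forms it has and, for an application, the symbol $f$. The *size* $|t|$ is its number of nodes. We put $(a\ a)=id$. In examples, different letters denote different atoms.

We write $\mathrm{Var}(t)$ for the variables of $t$, and $\mathrm{At}(t)$ for its atoms, including binders and atoms moved by suspended permutations. An object is *over* $A$ if all its atoms lie in $A$. The group of permutations moving only atoms of $A$ is $\mathrm{Sym}(A)$. A *position* $K$ is a term with one hole $\_$, and $K[u]$ is obtained by literal replacement.

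Substitutions are maps from variables to terms, acting by $(\pi\cdot X)\theta\equiv\pi\cdot(X\theta)$. Only finitely many of their values will matter. They commute with the permutation action: $(\pi\cdot t)\theta\equiv\pi\cdot(t\theta)$. We write $\mathrm{Var}(V\theta)$ for $\bigcup_{X\in V}\mathrm{Var}(X\theta)$.

For a permutation $\tau$, let $\tau\cdot\theta$ be the substitution $X\mapsto\tau\cdot(X\theta)$. Let $t^\tau$ result from replacing each atom $a$ of $t$ by $\tau(a)$ and each suspended $\pi$ by $\tau\pi\tau^{-1}$. Induction on $t$ gives
$$t^\tau(\tau\cdot\theta)\equiv\tau\cdot(t\theta),\qquad\text{and}\qquad t^\tau\equiv t\ \text{ if $\tau$ fixes $\mathrm{At}(t)$ pointwise.}\tag{1}$$

**Contexts and equality modulo E.** A *C/AC theory* E declares some binary symbols commutative and some others associative-commutative. The remaining symbols are *free*. Unless stated otherwise, E is a C/AC theory, and $+$ stands for any of its AC symbols. The *$+$-summands* of $s+t$ are those of $s$ together with those of $t$, counted with multiplicity. A term not headed by $+$ is its own only summand.

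A *context* $\Delta$ is a finite set of constraints $a\#X$ and $\pi\curlywedge X$. For each variable $X$, let $P_X$ be the group generated by the $\pi$ with $\pi\curlywedge X\in\Delta$, and put
$$F_X=\{\pi(a)\mid \pi\in P_X,\ a\#X\in\Delta\},\qquad G_X=\langle P_X,\mathrm{Sym}(F_X)\rangle .$$
The finite group $G_X$ maps $F_X$ onto itself. This treatment of variables is adapted from [8]. The judgements $\Delta\vdash a\#t$ and $\Delta\vdash s\approx t$ are generated by the following rules.

- $a\#b$ if $a\neq b$, and $a\#\pi\cdot X$ if $\pi^{-1}(a)\in F_X$.
- $a\#[b]t$ if $a=b$ or $a\#t$, and $a\#f(t_1,\dots,t_k)$ if $a\#t_i$ for all $i$.
- $a\approx a$, and $\pi\cdot X\approx\pi'\cdot X$ if $\pi^{-1}\pi'\in G_X$.
- $[a]s\approx[a]t$ if $s\approx t$. For $a\neq b$, $[a]s\approx[b]t$ if $s\approx(a\ b)\cdot t$ and $a\#t$.
- Two applications of a free symbol are equal if their arguments are equal in order. For a commutative symbol either order is allowed.
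- Two terms headed by $+$ are equal if a bijection between their $+$-summands pairs equal terms.

For freshness contexts, that is, contexts without fixed-point constraints, $\approx$ is the usual relation $\approx_{\alpha,\mathsf E}$. We omit "$\Delta\vdash$" when the context is clear. We write $\Delta\vdash\Gamma\theta$ if $\Delta\vdash a\#X\theta$ for each $a\#X\in\Gamma$ and $\Delta\vdash\pi\cdot X\theta\approx X\theta$ for each $\pi\curlywedge X\in\Gamma$. The rules show that judgements are decidable and that equal terms have the same head and size.

**Lemma 2.1.** *In every context $\Delta$ the following hold.*

1. *The relations $\#$ and $\approx$ are invariant under permutations, and $\approx$ is a congruence.*
2. *Equal terms have the same variables and the same fresh atoms.*
3. *If $a\#t$ and $b\#t$, then $(a\ b)\cdot t\approx t$.*
4. *If $\Delta\vdash\Gamma\theta$, then $\Gamma\vdash a\#t$ implies $\Delta\vdash a\#t\theta$, and $\Gamma\vdash s\approx t$ implies $\Delta\vdash s\theta\approx t\theta$.*

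*Proof.* Reflexivity and invariance under permutations are direct inductions, as is (2). For suspensions, (2) uses $G_XF_X=F_X$. For $[a]s\approx[b]t$ with $a\neq b$, the set of atoms fresh for $[b]t$ contains $a$ and $b$, so it is invariant under $(a\ b)$.

Item (3) is by induction on $t$. For $\pi\cdot X$ we have $\pi^{-1}(a\ b)\pi\in\mathrm{Sym}(F_X)$. For an abstraction of $a$ or $b$, apply the second abstraction rule.

Symmetry and transitivity follow by induction on size. The only case needing a calculation is $[a]s\approx[b]t\approx[c]u$ with $a,b,c$ distinct. Here $a\#u$ and $b\#u$, so
$$s\approx(a\ b)(b\ c)\cdot u\equiv(a\ c)(a\ b)\cdot u\approx(a\ c)\cdot u.$$
The rules now show that $\approx$ is a congruence satisfying the axioms of E.

For (4), the permutations fixing $X\theta$ modulo $\approx$ form a group containing the group $P_X$ of $\Gamma$. By (1) and (2), all atoms of $F_X$ are therefore fresh for $X\theta$. By (3), the group contains $G_X$. This settles the rules for suspensions. The other rules follow by induction, using congruence and the AC laws for sums. ∎

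**Rewriting.** Fix a finite set R of rules $\nabla\vdash l\to r$ where, as usual, $l$ is not a suspension and $\mathrm{Var}(\nabla,r)\subseteq\mathrm{Var}(l)$. We write $\Delta\vdash s\to t$ if, for some rule, position $K$, permutation $\pi$ and substitution $\sigma$,
$$\Delta\vdash\ \nabla\sigma,\quad s\approx K[\pi\cdot(l\sigma)],\quad K[\pi\cdot(r\sigma)]\approx t .$$
This is the relation $\to_{\mathsf{R/E}}$ of [1]. It contains $\to_{\mathsf{R,E}}$, which requires $s\equiv K[u]$ with $u\approx\pi\cdot(l\sigma)$. If $\to_{\mathsf{R,E}}$ is E-coherent in the sense of [1], the two relations have the same reducible terms. A derivation of length zero is an equality $\approx$.

By Lemma 2.1, $\to$ is closed under $\approx$, positions and permutations. Moreover, $\Gamma\vdash s\to t$ and $\Delta\vdash\Gamma\theta$ imply $\Delta\vdash s\theta\to t\theta$. A term is *normal* if it has no $\to$-step. Normality is invariant under $\approx$ and permutations, and passes to subterms. A substitution $\rho$ is *normalised on* $V$ if $X\rho$ is normal for all $X\in V$.

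Following [14], R is *uniform* if, in every context, $s\to t$ and $a\#s$ imply $a\#t$. It is *first-order* if its rules have empty contexts and no atoms. First-order systems are uniform.

## 3 Nominal E-unification and E-narrowing

### 3.1 Finite complete sets of unifiers

**Definition 3.1.** A *problem* $\mathcal P=(A,V,\Gamma,Pr)$ consists of finite sets $A$ of atoms and $V$ of variables, a context $\Gamma$ and a finite set $Pr$ of equations. Both $\Gamma$ and $Pr$ are over $A$, with variables in $V$.

A *solution* is a pair $(\Delta,\rho)$ such that $\Delta\vdash\Gamma\rho$ and $\Delta\vdash s\rho\approx t\rho$ for each equation $s\approx t$ of $Pr$. A *unifier* is a solution $(\Gamma',\theta)$ with $\mathrm{Var}(\Gamma')\subseteq\mathrm{Var}(V\theta)$. A solution $(\Delta,\rho)$ is an *instance* of it if, for some $\eta$,
$$\Delta\vdash\Gamma'\eta\qquad\text{and}\qquad\Delta\vdash X\theta\eta\approx X\rho\quad(X\in V).$$
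A set of unifiers is *complete* if every solution is an instance of one of them.

Solutions may mention atoms outside $A$. The next theorem shows that unifiers need not. Its case E = C is known, in the formalisms of [4, 8], and [6] is its analogue for patterns. Counting summands by linear equations goes back to Stickel [21], and to [6] in the presence of binders. We give a direct proof of the form needed here.

We use Pottier's bound [20]. Consider a homogeneous linear system with integer coefficients in at most $n$ unknowns, whose rows have $\ell_1$-norm at most $c$. Its minimal non-zero solutions over $\mathbb N$ have $\ell_1$-norm at most $(1+c)^n$.

**Theorem 3.2.** *Let E be a C/AC theory. From a problem $(A,V,\Gamma,Pr)$ one can compute a finite complete set of unifiers, all over $A$.*

*Proof.* Put $G=\mathrm{Sym}(A)$. Let $S$ consist of the terms $g\cdot t$, where $g\in G$ and $t$ is a variable of $V$ or a subterm occurring in $Pr$. Put $n=|S|$. Fix a solution $(\Delta,\rho)$. We show that it is an instance of a unifier over $A$ whose size is bounded in terms of the problem alone.

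Let $M$ be the set of $\approx$-classes of terms in $\Delta$. Permutations, term constructors, freshness, heads, sizes and summands are well defined on $M$. Let $W\subseteq M$ consist of the classes of $t\rho$ for $t\in S$. It is $G$-invariant and has at most $n$ elements.

The *type* of $u\in M$ is $(H_u,F_u)$, where $H_u=\{g\in G\mid g\cdot u=u\}$ and $F_u=\{a\in A\mid a\#u\}$. To *declare* a new variable $Z$ of such a type $(H,F)$ is to add to a context $\Gamma'$ the constraints $g\curlywedge Z$ for $g\in H$ and $a\#Z$ for $a\in F$. By Lemma 2.1, $HF=F$ and $\mathrm{Sym}(F)\subseteq H$. Hence $G_Z=H$ and $F_Z=F$ in $\Gamma'$.

*Step 1: counting summands.* This step is carried out separately for each AC symbol $+$. Adjoin a neutral element for $+$, so that empty sums make sense. Call $p:W\to\mathbb N$ *additive* if $p(w)=p(w_1)+p(w_2)$ whenever $w=w_1+w_2$ with all three in $W$.

For $H\le G$, an $H$-invariant $p:W\to\mathbb N$, and a class $z$ fixed by $H$, define
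$$\langle p,z\rangle_H(w)=\sum_{gH\in G/H}p(g^{-1}\cdot w)\,(g\cdot z).$$
Coefficients denote repetition, and terms with coefficient zero are omitted. The value does not depend on the coset representatives. It is additive in $p$ and in $z$, and it commutes with the action of $G$ on $w$. If $p$ is additive, it is also additive in $w$.

The $+$-summands of elements of $W$ form a finite $G$-invariant set. Choose a set $O$ of representatives of its orbits. For a summand $u$, let $m_u(w)$ be its multiplicity in $w\in W$. Then $m_u$ is additive, and $m_{g\cdot u}(w)=m_u(g^{-1}\cdot w)$. In particular $m_u$ is $H_u$-invariant, and
$$w=\sum_{u\in O}\langle m_u,u\rangle_{H_u}(w)\qquad(w\in W).$$

The additive $H_u$-invariant functions are the solutions over $\mathbb N$ of a homogeneous system with rows of norm at most 3. For $u\in O$, write $m_u$ as a sum of minimal non-zero solutions, with repetitions, and call these the *pieces* of $u$. Their values are at most $4^n$.

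If $u\in O\cap W$, then $m_u(u)=1$, so exactly one piece is non-zero at $u$. Call it the *principal* piece $p_u$. All other pieces, including all pieces of $u\in O\setminus W$, are *residual*. A class not headed by $+$ is its own only summand, so:

> (∗) If $w\in W$ is not headed by $+$, every residual piece vanishes at $w$. Moreover, $p_u(w)=1$ if $w=u$, and $p_u(w)=0$ otherwise.

Consider the triples $j=(H,F,p)$ such that $p$ is a residual piece of some $u\in O$ of type $(H,F)$. For each, declare a variable $Z_j$ of type $(H,F)$. Let $Z_j\eta$ be the sum of all these $u$, each taken as many times as $p$ is a residual piece of it. This sum is non-empty, is fixed by $H$, and has all atoms of $F$ fresh. Regrouping the pieces gives
$$w=\sum_{u\in O\cap W}\langle p_u,u\rangle_{H_u}(w)+\sum_{j=(H,F,p)}\langle p,Z_j\eta\rangle_H(w)\qquad(w\in W).\tag{2}$$

*Step 2: the remaining variables.* Call $w\in W$ *opaque* if it is not headed by an AC symbol and has none of the forms $a$, $[a]w_1$, $f(w_1,\dots,w_k)$ with $a\in A$ and all $w_i\in W$. The opaque classes form a $G$-invariant set. For one representative $w$ of each orbit, declare a variable $Y_w$ of the type of $w$, and put $Y_w\eta=w$.

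This completes $\Gamma'$, and $\Delta\vdash\Gamma'\eta$. Let $M'$ be the set of classes in $\Gamma'$. By Lemma 2.1(4), $\eta$ induces a map $M'\to M$.

*Step 3: a generic copy of $W$.* We define $\varphi:W\to M'$ by induction on size, and prove simultaneously:

- (a) $\varphi(g\cdot w)=g\cdot\varphi(w)$ for $g\in G$;
- (b) if $a\in A$ and $a\#w$, then $a\#\varphi(w)$;
- (c) $\varphi(w)\eta=w$.

For an opaque representative $w$, put $\varphi(g\cdot w)=g\cdot Y_w$. This is well defined and satisfies (a)–(c), because $Y_w$ has the type of $w$.

For the three forms listed in Step 2, with $f$ free or commutative, put
$$\varphi(a)=a,\qquad\varphi([a]w_1)=[a]\varphi(w_1),\qquad\varphi(f(w_1,\dots,w_k))=f(\varphi(w_1),\dots,\varphi(w_k)).$$
The arguments of $f$ are determined by the class, up to order if $f$ is commutative. Suppose that $[a]w_1=[b]w_2$ with $a\ne b$ in $A$ and $w_1,w_2\in W$. Then $w_1=(a\ b)\cdot w_2$ and $a\#w_2$. By (a) and (b) for $w_2$, we get $[a]\varphi(w_1)=[b]\varphi(w_2)$. So these clauses are well defined, and (a)–(c) follow from the induction hypothesis.

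For $w$ headed by $+$, put
$$\varphi(w)=\sum_{u\in O\cap W}\langle p_u,\varphi(u)\rangle_{H_u}(w)+\sum_{j=(H,F,p)}\langle p,Z_j\rangle_H(w).\tag{3}$$
If a piece $p$ of $u$ satisfies $p(g^{-1}\cdot w)>0$, then $g\cdot u$ is a summand of $w$. Thus $\varphi(u)$ is used only for $u$ smaller than $w$, and it is fixed by $H_u$ by (a). The sum is non-empty because (2) is. Property (a) holds because the brackets commute with $G$, and (c) follows from (2).

For (b), let $a\in A$ be fresh for $w$. If $g\cdot\varphi(u)$ occurs in (3), then $a\#g\cdot u$, so $a\#g\cdot\varphi(u)$ by induction. If $g\cdot Z_j$ occurs, with $j=(H,F,p)$, choose $u\in O$ of type $(H,F)$ having $p$ as a piece. Again $a\#g\cdot u$. Hence $g^{-1}(a)\in F$, that is, $a\#g\cdot Z_j$.

*Step 4: the unifier.* Equation (3) also holds when $w\in W$ is not headed by $+$. Indeed, $w=g\cdot u$ for some $u\in O\cap W$, and by (∗) the right-hand side is $g\cdot\varphi(u)=\varphi(w)$. The right-hand side of (3) is additive in $w$. Therefore
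$$\varphi(w_1+w_2)=\varphi(w_1)+\varphi(w_2)\qquad\text{whenever } w_1,\ w_2,\ w_1+w_2\in W.$$

For $X\in V$, let $X\theta$ represent $\varphi(X\rho)$. By induction on $t\in S$, the class of $t\theta$ is $\varphi(t\rho)$. Suspensions use (a), sums use the last display, and the other cases use the definition of $\varphi$. Hence $\theta$ solves $Pr$ in $\Gamma'$. By (a) and (b), $\Gamma'\vdash\Gamma\theta$. Delete from $\Gamma'$ the constraints on variables outside $\mathrm{Var}(V\theta)$, which these judgements do not use. Then $(\Gamma',\theta)$ is a unifier, and by (c) it has $(\Delta,\rho)$ as an instance.

*Step 5: the bound.* For each AC symbol there are at most $J=2^{|G|+|A|}(4^n+1)^n$ triples $j$. Let $q$ exceed all arities and the number $|G|\,4^n(n+J)$. Each clause defining $\varphi$ combines at most $q$ suspensions or permuted earlier values, and the recursion has depth at most $n$. So each $X\theta$ can be chosen over $A$ and of size at most $(2q)^n$.

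Up to renaming of variables, only finitely many pairs $(\Gamma',\theta|_V)$ over $A$ obey this bound and satisfy $\mathrm{Var}(\Gamma')\subseteq\mathrm{Var}(V\theta)$. Enumerate them and keep the solutions. ∎

**Example 3.3.** The equation $X+(a\ b)\cdot X\approx Y+Y$ has the unifier
$$(a\ b)\curlywedge Z'\ \vdash\ [\,X\mapsto Z+Z+Z',\ \ Y\mapsto Z+(a\ b)\cdot Z+Z'\,].$$
Together with the two unifiers obtained by omitting $Z$ or $Z'$, it forms a complete set. In a solution, the multiplicities of $u$ and $(a\ b)\cdot u$ in $X$ have the same parity. The variable $Z'$ collects one copy of each summand of odd multiplicity, and $Z$ collects half of the rest.

### 3.2 Nominal E-narrowing with fixed-point constraints

Two devices replace coherence. The first is the extension of rules due to Peterson and Stickel [19]. Let $\mathsf R^e$ consist of R together with $\nabla\vdash l+Z\to r+Z$, with $Z$ new, for each rule whose left-hand side is headed by an AC symbol $+$. Every $\mathsf R^e$-step is an R-step.

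The second device accounts for α-conversion above the redex, which matters when a rule creates free atoms.

**Definition 3.4.** The *decompositions* $(K,u)$ of a term $s$ are defined inductively.

- If $s$ is not a suspension, $(\_,s)$ is a decomposition of $s$.
- If $(K,u)$ decomposes $s_i$, then $(f(s_1,\dots,K,\dots,s_k),u)$ decomposes $f(s_1,\dots,s_k)$.
- If $b$ is any atom and $(K,u)$ decomposes $(a\ b)\cdot s_1$, then $([b]K,u)$ decomposes $[a]s_1$.

A decomposition is *plain* if $b=a$ in every use of the last clause. In that case $s\equiv K[u]$.

For each problem $\mathcal P$, fix a complete set of unifiers $\mathcal U(\mathcal P)$. A *node* is a triple $N=(A,V,\Gamma\vdash s)$ with $A$ and $V$ finite, $\mathrm{At}(\mathsf R,\Gamma,s)\subseteq A$ and $\mathrm{Var}(\Gamma,s)\subseteq V$.

**Definition 3.5 (Narrowing).** Let $N=(A,V,\Gamma\vdash s)$ be a node, $k=|\mathrm{At}(\mathsf R)|$, and $m$ the number of abstractions in $s$. If R is uniform, take $m=0$ and admit only plain decompositions. Let $A^+$ be $A$ together with the first $k+m$ atoms outside $A$. Choose

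- a decomposition $(K,u)$ of $s$ over $A^+$,
- a rule $\nabla\vdash l\to r$ of $\mathsf R^e$, with variables renamed apart from $V$ in a fixed way,
- a permutation $\pi\in\mathrm{Sym}(A^+)$, and
- a unifier $(\Gamma',\theta)\in\mathcal U(\mathcal P)$, where
$$\mathcal P=\big(A^+,\ V\cup\mathrm{Var}(l),\ \Gamma\cup\nabla,\ \{s\approx K[u],\ u\approx\pi\cdot l\}\big).$$

Then
$$N\rightsquigarrow^\theta\big(A',\ \mathrm{Var}(V\theta),\ \Gamma'\vdash K[\pi\cdot r]\theta\big),$$
where $A'$ is $A^+$ together with the atoms of the unifier.

The result is a node, since $\mathrm{Var}(l\theta)=\mathrm{Var}(u\theta)\subseteq\mathrm{Var}(V\theta)$ by Lemma 2.1(2). For a plain decomposition the first equation is trivial, and the step has the same form as in [1].

**Example 3.6.** The infinitely branching example of [1] narrows $f([b][a]X,X)$ with the rule $f([a][b]Z,Z)\to f(h(Z),h(Z))$, where $f$ is commutative and $\pi=id$. Pairing the arguments crosswise is impossible by size. The other pairing amounts to $Z\approx X$ and $(a\ b)\cdot X\approx X$. So one unifier is complete, and the infinite family of successors can be replaced by
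$$(a\ b)\curlywedge X\ \vdash\ f(h(X),h(X)).$$

## 4 Finitely Branching Lifting Theorem modulo E

We first pass from narrowing to rewriting.

**Lemma 4.1 ($\rightsquigarrow$ to $\to$).** *If $(A,V,\Gamma\vdash s)\rightsquigarrow^\theta(A',V',\Gamma'\vdash s')$ and $\Delta\vdash\Gamma'\rho$, then $\Delta\vdash\Gamma\theta\rho$ and $\Delta\vdash s\theta\rho\to s'\rho$.*

*Proof.* In $\Gamma'$ we have $\Gamma\theta$, $\nabla\theta$ and $s\theta\approx K[u]\theta\approx(K\theta)[\pi\cdot(l\theta)]$. Thus $\Gamma'\vdash s\theta\to s'$. Now apply $\rho$, using Lemma 2.1(4). ∎

From now on, a *branch* is a sequence $N_0\rightsquigarrow^{\theta_0}\cdots\rightsquigarrow^{\theta_{n-1}}N_n$ with $N_i=(A_i,V_i,\Gamma_i\vdash s_i)$. Given $\rho_n$, we put $\rho_i=\theta_i\cdots\theta_{n-1}\rho_n$.

**Lemma 4.2 ($\rightsquigarrow^*$ to $\to^*$).** *If $\Delta\vdash\Gamma_n\rho_n$, then $\Delta\vdash\Gamma_i\rho_i$ for all $i$, and $\Delta\vdash s_0\rho_0\to\cdots\to s_n\rho_n$.*

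*Proof.* Apply Lemma 4.1 to the steps from last to first. ∎

For the converse, we must locate a step on the equivalence class of $s\rho$ inside the term $s$.

**Lemma 4.3.** *Let $\rho$ be normalised on $\mathrm{Var}(s)$ in $\Delta$, and let $\Delta\vdash s\rho\to t$. There are a decomposition $(K,u)$ of $s$, plain if R is uniform, a rule $\nabla\vdash l\to r$ of $\mathsf R^e$, a permutation $\pi$ and a substitution $\sigma$ such that*
$$\Delta\vdash\ \nabla\sigma,\quad s\rho\approx K[u]\rho,\quad u\rho\approx\pi\cdot(l\sigma),\quad(K\rho)[\pi\cdot(r\sigma)]\approx t.\tag{4}$$

*Proof.* By induction on $|s|$. Since $\rho$ is normalised, $s$ is not a suspension. Write the given step as $s\rho\approx L[l']$ and $t\approx L[r']$, with $l'\equiv\pi\cdot(l\sigma)$ and $r'\equiv\pi\cdot(r\sigma)$. If $L$ is the hole, take $(\_,s)$. Otherwise $s$ and $L$ have the same head.

*Case $s\equiv f(s_1,\dots,s_k)$, with $f$ free or commutative.* Let $L'$ be the argument of $L$ containing the hole. The equality $s\rho\approx L[l']$ pairs $L'[l']$ with some $s_i\rho$. For $t'\equiv L'[r']$ we have
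$$s_i\rho\to t'\qquad\text{and}\qquad t\approx f(s_1\rho,\dots,t',\dots,s_k\rho).$$
Apply the induction hypothesis to $s_i$, and extend the decomposition by $f$.

*Case $s\equiv s_1+s_2$.* Suppose that $l'$ is headed by $+$ and only $+$ occurs above the hole. Then $L[l']\approx l'+v$ and $L[r']\approx r'+v$ for some $v$. Take $(\_,s)$ and the extended rule, with $Z\sigma\equiv\pi^{-1}\cdot v$.

Otherwise the hole lies within one summand $L'[l']$ of $L[l']$. This summand is paired with a summand of $s_i\rho$, for $i=1$ or $2$. Replace the latter by $L'[r']$ to obtain a term $t'$. Then $s_i\rho\to t'$ and $t\approx t'+s_{3-i}\rho$, and we conclude as in the first case.

*Case $s\equiv[a]s_1$ and $L\equiv[b]L'$.* Put $t'\equiv L'[r']$. Whether or not $a=b$, we have $((a\ b)\cdot s_1)\rho\approx L'[l']$, and hence
$$((a\ b)\cdot s_1)\rho\to t',\qquad s\rho\approx([b](a\ b)\cdot s_1)\rho,\qquad t\approx[b]t'.$$
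Suppose that R is uniform and $a\ne b$. Then $a\#L'[l']$, so $a\#t'$. It follows that $s_1\rho\to(a\ b)\cdot t'$ and $t\approx[a](a\ b)\cdot t'$, so we may assume $b=a$. In either case, apply the induction hypothesis to $(a\ b)\cdot s_1$ and extend the decomposition by $[b]$. ∎

**Lemma 4.4 ($\to$ to $\rightsquigarrow$).** *Let $N=(A,V,\Gamma\vdash s)$ be a node. Suppose that $\Delta\vdash\Gamma\rho$, that $\rho$ is normalised on $V$, and that $\Delta\vdash s\rho\to t$. There are a step $N\rightsquigarrow^\theta(A',V',\Gamma'\vdash s')$, a permutation $\tau$ fixing $A$ pointwise, and a substitution $\rho'$ normalised on $V'$ such that*
$$\Delta\vdash\ \Gamma'\rho',\qquad s'\rho'\approx\tau\cdot t,\qquad X\theta\rho'\approx\tau\cdot(X\rho)\quad(X\in V).$$
*If R is first-order, one can take $\tau=id$.*

*Proof.* Take the data in (4), with the rule renamed apart from $V$. The set
$$B=\big(\mathrm{At}(K,u)\cup\pi(\mathrm{At}(\mathsf R))\big)\setminus A$$
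has at most $k+m$ elements, since each renamed binder contributes at most one atom. Choose $\tau$ fixing $A$ pointwise with $\tau(B)\subseteq A^+$. If R is first-order, $B$ is empty and we choose $\tau=id$.

Definition 3.4 is invariant under renaming, so $(K^\tau,u^\tau)$ is a decomposition of $s^\tau\equiv s$. It is over $A^+$, and it is plain if $(K,u)$ is. Choose $\pi'\in\mathrm{Sym}(A^+)$ agreeing with $\tau\pi$ on $\mathrm{At}(\mathsf R)$. Then $\kappa=\pi'^{-1}\tau\pi$ fixes $\mathrm{At}(\mathsf R)$ pointwise.

Let $\mu$ be $\tau\cdot\rho$ on $V$ and $\kappa\cdot\sigma$ on $\mathrm{Var}(l)$. By (1),
$$\begin{gathered}s\mu\equiv\tau\cdot(s\rho),\qquad u^\tau\mu\equiv\tau\cdot(u\rho),\qquad K^\tau\mu\equiv\tau\cdot(K\rho),\\ \pi'\cdot(l\mu)\equiv\tau\pi\cdot(l\sigma),\qquad\pi'\cdot(r\mu)\equiv\tau\pi\cdot(r\sigma),\end{gathered}$$
where permutations leave the hole unchanged. Since $\tau$ fixes the atoms of $\Gamma$ and $\kappa$ fixes those of $\nabla$, Lemma 2.1(1) gives $\Delta\vdash(\Gamma\cup\nabla)\mu$. Applying $\tau$ to (4) now shows that $(\Delta,\mu)$ solves the problem $\mathcal P$ determined by $(K^\tau,u^\tau)$, the rule and $\pi'$.

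By completeness, there are $(\Gamma',\theta)\in\mathcal U(\mathcal P)$ and $\rho'$ such that $\Delta\vdash\Gamma'\rho'$ and $X\theta\rho'\approx X\mu$ on $V\cup\mathrm{Var}(l)$. For the corresponding narrowing step,
$$s'\rho'\equiv K^\tau[\pi'\cdot r]\theta\rho'\approx K^\tau[\pi'\cdot r]\mu\approx\tau\cdot t.$$

Finally, each $Y\in V'$ occurs in $X\theta$ for some $X\in V$. A permutation of $Y\rho'$ is therefore a subterm of the normal term $X\theta\rho'\approx\tau\cdot(X\rho)$. Hence $Y\rho'$ is normal. ∎

Let $N_0$ be a node and let $\Delta\vdash s_0\rho\approx t_0\to\cdots\to t_n$. A *lifting* of this derivation consists of a branch of length $n$ from $N_0$, a permutation $\tau$ fixing $A_0$ pointwise, and a substitution $\rho_n$ normalised on $V_n$, such that
$$\Delta\vdash\ \Gamma_i\rho_i,\qquad s_i\rho_i\approx\tau\cdot t_i\quad(0\le i\le n),\qquad X\rho_0\approx\tau\cdot(X\rho)\quad(X\in V_0).$$

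**Lemma 4.5 ($\to^*$ to $\rightsquigarrow^*$).** *If $\Delta\vdash\Gamma_0\rho$ and $\rho$ is normalised on $V_0$, every finite derivation from $s_0\rho$ has a lifting. If R is first-order, one can take $\tau=id$.*

*Proof.* By induction on $n$.

*Base case.* For $n=0$, take $\rho_0=\rho$ and $\tau=id$.

*Induction step.* Suppose the first $n$ steps have a lifting with $\tau$ and $\rho_n$. Then $s_n\rho_n\to\tau\cdot t_{n+1}$. Lemma 4.4 gives a step $N_n\rightsquigarrow^{\theta_n}N_{n+1}$, a permutation $\tau'$ fixing $A_n$ pointwise, and a substitution $\rho'$ normalised on $V_{n+1}$. They satisfy $\Delta\vdash\Gamma_{n+1}\rho'$ and $s_{n+1}\rho'\approx\tau'\tau\cdot t_{n+1}$. By (1), every term $w$ over $A_n$ with variables in $V_n$ satisfies
$$w\theta_n\rho'\approx w(\tau'\cdot\rho_n)\equiv\tau'\cdot(w\rho_n).$$
This applies to $s_i\theta_i\cdots\theta_{n-1}$ for $i\le n$, and to $X\theta_0\cdots\theta_{n-1}$ for $X\in V_0$. So the required equalities hold for the longer branch, with permutation $\tau'\tau$ and final substitution $\rho'$. The conditions on contexts follow from Lemma 4.2. ∎

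**Theorem 4.6 (Finitely Branching E-Lifting Theorem).** *Let E be a C/AC theory and R any finite nominal rewrite system. Define narrowing with the sets of Theorem 3.2, or with any other computable choice of finite complete sets.*

1. *Every node has finitely many successors, and they are computable.*
2. *Every branch, with every $\Delta$ and $\rho_n$ such that $\Delta\vdash\Gamma_n\rho_n$, yields a derivation $\Delta\vdash s_0\rho_0\to\cdots\to s_n\rho_n$ with $\Delta\vdash\Gamma_0\rho_0$.*
3. *If $\Delta\vdash\Gamma_0\rho$ and $\rho$ is normalised on $V_0$, every derivation of length $n$ from $s_0\rho$ has a lifting to one of the finitely many branches of length $n$ from $N_0$. If R is first-order, one can take $\tau=id$.*

*Proof.* Each choice in Definition 3.5 ranges over a computable finite set, which gives (1). Items (2) and (3) are Lemmas 4.2 and 4.5. ∎

For these theories, the theorem covers all derivations lifted in [1]. Every $\to_{\mathsf{R,E}}$-step is a $\to$-step, and under the coherence assumed there the two notions of normalised substitution agree. For other theories, the same argument lifts a normalising derivation if termination and coherence are retained.

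**Proposition 4.7.** *Let E be any theory whose equality has the properties in Lemma 2.1. Define narrowing with R in place of $\mathsf R^e$, with plain decompositions, and with arbitrary complete sets. Suppose that, in $\Delta$, the relation $\to$ terminates and $\to_{\mathsf{R,E}}$ is E-coherent. If $\Delta\vdash\Gamma_0\rho$ and $\rho$ is normalised on $V_0$, some derivation from $s_0\rho$ to a normal form has a lifting. The tree is finitely branching if the complete sets are finite.*

*Proof.* Start with the empty derivation. Suppose that $t_0\to\cdots\to t_n$ has a lifting and $t_n$ is not normal. By coherence, $s_n\rho_n\to_{\mathsf{R,E}}t$ for some $t$. The redex does not lie inside an instance of a suspension, because $\rho_n$ is normalised. So (4) holds with a plain decomposition and a rule of R.

Apart from (4), the proofs of Lemmas 4.1, 4.2, 4.4 and 4.5 use only Lemma 2.1 and completeness. They therefore extend the lifting to $t_{n+1}\equiv\tau^{-1}\cdot t$. By termination, this process reaches a normal form. Finite branching follows as in Theorem 4.6(1). ∎

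We now show that the form of Theorem 4.6 is forced, however narrowing steps are defined. A *cover* of a term $s$ is a set of triples $(\Gamma,\theta,s')$ with $\Gamma\vdash s\theta\to s'$ that has the following property. For each ground normalised $\rho$ with $s\rho$ reducible, there are a triple, a substitution $\eta$ and a permutation $\tau$ fixing $\mathrm{At}(s)$ pointwise, such that $\vdash\Gamma\eta$ and $\vdash X\theta\eta\approx\tau\cdot(X\rho)$ on $\mathrm{Var}(s)$. Theorem 4.6 gives every term a finite cover.

**Proposition 4.8.** *In each of the following situations, there are a one-rule system and a term with no finite cover:*

1. *one symbol is commutative, and only freshness contexts are allowed;*
2. *E is empty, and $\tau=id$ is required;*
3. *one symbol $*$ is associative but not commutative, so that equality compares lists of factors in order.*

*Proof.* Items (1) and (3) adapt the familiar infinitary unification problems. All symbols other than $\oplus$ and $*$ are free.

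(1) Let $\oplus$ be commutative. Take the rule $eq(X,X)\to X$, the term $eq(Y,(a\ b)\cdot Y)$, and the instances $Y\mapsto g^n(a\oplus b)$. If a triple covers the $n$-th instance, then $Y\theta$ does not contain $eq$. Its step is therefore at the root, and $\Gamma\vdash Y\theta\approx(a\ b)\cdot Y\theta$. If $Y\theta\equiv g^i(\pi\cdot Z)$, this equality in a freshness context forces $\Gamma\vdash a\#Y\theta$. That is impossible, since $a$ is free in the instance. Hence $Y\theta\equiv g^n(v\oplus w)$, and the triple covers only one $n$.

(2) Take the rule $f([a]X)\to\mathsf{ok}$ and the term $f(Y)$. Given finitely many triples, let $B$ be the set of their atoms. Using a further binary symbol, choose a ground abstraction $v$ that does not contain $f$ and in which all atoms of $B$ are free. Then $v$ is normal and $f(v)$ is reducible. A triple covering $Y\mapsto v$ must rewrite at the root, so $Y\theta\equiv[b]w$ with $b\in B$. But then $b\#Y\theta\eta\approx v$, a contradiction.

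(3) Take the rule $eq(X,X)\to X$, the term $eq(Y*a,\ a*Y)$, and the instances mapping $Y$ to a product of $n$ copies of $a$. As in (1), a covering triple satisfies $Y\theta*a\approx a*Y\theta$. Comparing factors from left to right shows that all factors of $Y\theta$ are $a$. So $Y\theta$ is ground, and the triple covers only one $n$. ∎

## 5 Nominal Unification modulo R ∪ E

Let $\mathsf T=\mathsf R\cup\mathsf E$, with E a C/AC theory. In each context, let $\approx_{\mathsf T}$ be the equivalence generated by $\approx$ and $\to$. Call R *canonical* if it is uniform and, in every context, every term rewrites to a normal form and $\approx_{\mathsf T}$-equivalent normal forms are $\approx$-equal. A uniform system that is E-convergent in every context is canonical.

Let $\mathcal P=(A,V,\Gamma,Pr)$ be a problem with $\mathrm{At}(\mathsf R)\subseteq A$. A *T-solution* is a pair $(\Delta,\rho)$ with $\Delta\vdash\Gamma\rho$ that solves $Pr$ modulo $\approx_{\mathsf T}$. A set of T-solutions is *complete* if, for every T-solution $(\Delta,\rho)$, there are a member $(\Gamma',\theta)$, a substitution $\eta$ and a permutation $\tau$ fixing $A$ pointwise, such that
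$$\Delta\vdash\Gamma'\eta\qquad\text{and}\qquad\Delta\vdash X\theta\eta\approx_{\mathsf T}\tau\cdot(X\rho)\quad(X\in V).$$

Fixed-point constraints in solutions do not affect solvability. By Lemma 2.1(4), a constraint $\pi\curlywedge Z$ may be replaced by the constraints $a\#Z$ for all $a$ moved by $\pi$. Nor is solvability affected by the auxiliary freshness assumptions that nominal algebra allows in a derivation, since these can be added to $\Delta$.

§3.2 and §4 apply unchanged to tuples of terms, with equality taken componentwise and each step acting in one component. Regard $Pr$ as the tuple of its sides, of total size $|Pr|$, and consider a branch
$$(A,V,\Gamma\vdash Pr)\rightsquigarrow^{\theta_0}\cdots\rightsquigarrow^{\theta_{n-1}}(A_n,V_n,\Gamma_n\vdash Pr_n).$$
For $(\Gamma',\theta')\in\mathcal U(A_n,V_n,\Gamma_n,Pr_n)$, call $(\Gamma',\theta_0\cdots\theta_{n-1}\theta')$ an *answer of depth $n$*. We use the sets of Theorem 3.2, so the answers of each depth form a computable finite set.

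**Theorem 5.1.** *If R is canonical, the answers form a complete set of T-solutions.*

*Proof.* Answers are T-solutions by Lemma 4.2, applied with $\Delta=\Gamma'$ and $\rho_n=\theta'$.

Let $(\Delta,\rho)$ be a T-solution, and let $X\bar\rho$ be a normal form of $X\rho$ for $X\in V$. Then $\Delta\vdash\Gamma\bar\rho$. Freshness constraints are preserved by uniformity. For a constraint $\pi\curlywedge X$, the terms $\pi\cdot X\bar\rho$ and $X\bar\rho$ are equivalent normal forms, hence equal.

Choose any derivation from $Pr\,\bar\rho$ to normal form, say of length $n$. At its end the two sides of each equation are $\approx$-equal. Lift it by Theorem 4.6. Then $(\Delta,\rho_n)$ solves $(A_n,V_n,\Gamma_n,Pr_n)$ modulo E, so it is an instance, by some $\eta$, of a chosen unifier $(\Gamma',\theta')$. For $X\in V$,
$$X\theta_0\cdots\theta_{n-1}\theta'\eta\approx X\rho_0\approx\tau\cdot(X\bar\rho)\approx_{\mathsf T}\tau\cdot(X\rho).$$
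Thus an answer of depth $n$ accounts for $(\Delta,\rho)$. ∎

Since branching is finite, a bound on depth turns this procedure into an algorithm. The following notions adapt those of Comon-Lundh and Delaune [12]; see also [13]. In first-order rewriting it is known that they can be tested one symbol at a time [11].

**Definition 5.2.** R is *bounded by $d$* if, in every context, every term whose immediate subterms are normal reaches a normal form in at most $d$ steps.

R has the *nominal finite variant property* if every node $(A,V,\Gamma\vdash s)$ has finitely many triples $(\Gamma_j,\theta_j,s_j)$ such that:

- $\Gamma_j\vdash\Gamma\theta_j$ and $\Gamma_j\vdash s\theta_j\to^*s_j$;
- whenever $\Delta\vdash\Gamma\rho$ and $\rho$ is normalised on $V$, there are $j$, $\eta$ and $\tau$ fixing $A$ pointwise, with $\Delta\vdash\Gamma_j\eta$, with $X\theta_j\eta\approx\tau\cdot(X\rho)$ on $V$, and with $s_j\eta$ normal.

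**Theorem 5.3.** *A canonical system R has the nominal finite variant property if and only if it is bounded. If it is bounded by $d$, the answers of depth at most $d\,|Pr|$ form a computable finite complete set of T-solutions. In particular, T-solvability is then decidable.*

*Proof.* Suppose R is bounded by $d$. By induction on $s$, every normalised instance of $s$ reaches a normal form in at most $d\,|s|$ steps: normalise the immediate subterms first, and then use the bound. By Theorem 4.6, the branches of length at most $d\,|s|$ supply the required triples. Likewise, in the proof of Theorem 5.1 we can choose $n\le d\,|Pr|$. The problem is solvable exactly when the resulting finite set is non-empty.

Conversely, apply the finite variant property, with empty context, to the terms $a$, $[a]X$ and $f(X_1,\dots,X_k)$ for $f\in\Sigma$. Fix a derivation $s\theta_j\to^*s_j$ for each of the finitely many triples, and let $d$ be the greatest length. For a normalised instance of one of these terms,
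$$\tau\cdot(s\rho)\approx s\theta_j\eta\to^{\le d}s_j\eta,$$
and $s_j\eta$ is normal. Every term with normal immediate subterms is a permutation of such an instance, or is a suspension and hence already normal. So R is bounded by $d$. ∎

For first-order rules, the hypotheses can be checked without reference to atoms or binders. Let $\Sigma_0\subseteq\Sigma$ contain all C and AC symbols, and let R be first-order over $\Sigma_0$. We call $(\mathsf R,\mathsf E)$ a *first-order finite variant presentation* [12, 13] if the following hold on ordinary first-order $\Sigma_0$-terms.

- The relation $\to_{\mathsf{R/E}}$ is terminating and confluent on E-classes.
- For every $t$ there are finitely many $\theta_j$ such that every normalised substitution agrees on $\mathrm{Var}(t)$, modulo E, with some $\theta_j\eta$ for which $((t\theta_j){\downarrow})\eta$ is normal. Here $\downarrow$ denotes the normal form.

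**Theorem 5.4.** *Let $(\mathsf R,\mathsf E)$ be a first-order finite variant presentation, with E a C/AC theory. Then R is canonical and bounded as a nominal system over $\Sigma$. Consequently, nominal unification modulo $\mathsf R\cup\mathsf E$ is decidable, and every problem has a computable finite complete set of solutions with fixed-point constraints. Completeness holds with $\tau=id$.*

*Proof.* We treat foreign subterms as variables, as is usual when combining theories. Fix a context, and let $M$ be its set of $\approx$-classes. Call a class *alien* if its head is not a symbol of $\Sigma_0$.

By the rules for $\approx$, two terms are equal exactly when they become first-order E-equal after their maximal alien subterms are replaced by their classes. Thus $M$ is the free E-algebra of signature $\Sigma_0$ on the set of aliens. Write $\Rightarrow$ for first-order R/E-rewriting in this algebra, and $w{\Downarrow}$ for the normal form of $w$. The *aliens of $w$* are the generators occurring in it.

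The relation $\Rightarrow$ is contained in $\to$, introduces no new aliens, and is preserved when aliens are substituted for aliens. Hence $\Downarrow$ commutes with permutations and preserves freshness.

By (1), $\pi\cdot(l\sigma)\equiv l(\pi\cdot\sigma)$, and likewise for $r$. So a $\to$-step is a $\Rightarrow$-step if only symbols of $\Sigma_0$ lie above the redex. Otherwise it takes place within an immediate subterm of an alien. It follows that $w$ is normal exactly when it is $\Rightarrow$-normal and its aliens are normal. An alien is normal exactly when its immediate subterms are.

Define $\nu:M\to M$ by induction on size. It fixes atoms and suspensions, and
$$\nu([a]w)=[a]\nu(w),\qquad\nu(f(w_1,\dots,w_k))=f(\nu(w_1),\dots,\nu(w_k))\quad(f\notin\Sigma_0).$$
For $w$ not alien, put $\nu(w)=\widehat w{\Downarrow}$, where $\widehat w$ results from replacing each alien $u$ of $w$ by the alien $\nu(u)$. This last formula then holds for aliens as well.

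The same induction shows that $\nu$ commutes with permutations and preserves freshness. These two facts make the abstraction clause independent of the binder, as in Step 3 of Theorem 3.2. By induction and the description of normal classes above, $w\to^*\nu(w)$ and $\nu(w)$ is normal.

Next, $w\to w'$ implies $\nu(w)=\nu(w')$, by induction on the size of $w$. If $w\Rightarrow w'$, then $\widehat w\Rightarrow\widehat{w'}$, and first-order convergence applies. Otherwise the step changes one occurrence of an alien $u$ into an alien $u'$ by rewriting an immediate subterm. The induction hypothesis gives $\nu(u)=\nu(u')$, so $\widehat w=\widehat{w'}$.

Thus $\nu$ is constant on $\approx_{\mathsf T}$-classes. It fixes normal classes, since $w\to^*\nu(w)$. Equivalent normal forms are therefore equal. As R is uniform, it is canonical.

For boundedness, apply the first-order finite variant property to each $f(X_1,\dots,X_k)$ with $f\in\Sigma_0$. As in Theorem 5.3, this gives a number $d$ bounding the $\Rightarrow$-steps needed to normalise $f(w_1,\dots,w_k)$ when the $w_i$ are $\Rightarrow$-normal. The number $d$ does not depend on the context. If the $w_i$ are normal, the aliens of the result are normal, so the result is normal. An alien with normal immediate subterms is already normal. Hence R is bounded by $d$.

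The remaining claims follow from Theorem 5.3 and the first-order case of Theorem 4.6(3). ∎

Comon-Lundh and Delaune [12] give finite variant presentations modulo AC for exclusive or, for Abelian groups, and for a theory of modular exponentiation.

**Corollary 5.5.** *Modulo each of these three theories, with any finite set of additional free symbols, nominal unification is decidable. Finite complete sets of solutions with fixed-point constraints are computable.*

## 6 Conclusion and Future Work

For C/AC theories, we have obtained a nominal lifting theorem whose narrowing tree is computable and finitely branching, with no assumption of termination, confluence or coherence. It gives a unification algorithm for bounded canonical systems, including all first-order finite variant presentations modulo such theories.

Two questions remain. First, Theorem 3.2 finds unifiers by exhaustive search below a large bound, and an implementation would need a rule-based algorithm. Theorem 4.6 applies to any such algorithm that returns finite complete sets. Second, binders may occur freely in R, but Theorem 3.2 does not cover axioms of E that contain binders, such as the exchange of quantifiers. For these, Proposition 4.7 gives only a conditional result, and constraints richer than permutation fixed points may be needed.
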